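# A One-Point Comparison Proof of Convergence for Block-Coordinate Frank–Wolfe Under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Cheung showed that block-coordinate Frank–Wolfe under arbitrary sampling (BCFW-AS) converges at rate $O(1/t)$, even when the gradients and the linear oracles are inexact. This theorem underlies their private algorithm for featurewise distributed data. Existing analyses of randomized BCFW pass through the duality gap and a descent lemma. This article gives a direct proof that uses neither. The oracle's answer is compared with one explicit feasible point, chosen so that the expected sampled step toward it points exactly at the optimum. This single comparison handles the unequal sampling probabilities and both kinds of inexactness, and it yields the theorem with a slightly smaller constant. The same induction gives the utility bound of the private algorithm, with its hidden factor made explicit.**

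***Index Terms*—Arbitrary sampling, block-coordinate Frank–Wolfe (BCFW), differential privacy (DP), expected curvature, inexact oracle.**

## I. Introduction

When the features of a dataset are held by different parties, it is natural to train a sparse model a few blocks of variables at a time. The blocks may be updated with different frequencies, and compression and privacy noise make the updates inexact. Lou and Cheung [1], extending [2], covered all these effects by one convergence theorem [1, Th. 2]:

$$
\mathbb E f(x^t)-f(x^*)\le \frac{2\big(h_0+(1+\varrho)C/p\big)}{pt+2},
\qquad \varrho=(D+\kappa)\varrho_g+\kappa\varrho_l. \tag{1}
$$

The symbols are listed in Table I. We take (1) as the main theorem of [1], since the exact-update result [1, Th. 1] is a special case of it and the utility result [1, Th. 4] is derived from it. Our purpose is to prove it more simply.

### A. Motivating Example: Two Unequally Sampled Blocks

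The quickest analysis of ordinary Frank–Wolfe (FW) compares the oracle's answer directly with the optimum $x^*$. This fails under unequal sampling.

Suppose that two blocks contribute $+2$ and $-3$ to $\langle x^*-x,\nabla f(x)\rangle$, and that they are sampled with probabilities $1$ and $1/2$. The full step toward $x^*$ has slope $-1$, but the sampled step has expected slope $+1/2$.

Now halve the displacement of the first block. In expectation, both blocks then cover the same fraction of their way to $x^*$, and the slope becomes $-1/2$. The proof applies this rescaling to every block. It takes place only in the analysis, so the algorithm is unchanged.

### B. Contributions

*1) Direct Proof for BCFW-AS:* We prove (1) for every proper sampling, with both kinds of inexactness. The proof uses no auxiliary lemma, duality gap, or exact oracle solution.

*2) Direct Proof of the Utility Bound:* We obtain the utility bound from the same induction and three expectation estimates. There is no need to verify that the unbounded privacy noise meets the accuracy conditions of (1).

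The privacy guarantee [1, Th. 3] is a separate statement and is neither used nor reproved here.

Section II reviews earlier proofs. Section III proves the main theorem, Section IV treats utility, and Section V concludes. The Appendix shows that three points left implicit in [1], and spelled out here, are necessary.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $x_{(i)}$ | Block $i$ of $x$ |
| $x_{[\mathcal T]}$ | $x$ with the blocks outside $\mathcal T$ set to zero |
| $p_i,\ p$ | $\Pr(i\in\mathcal T)$ and $\min_i p_i$ ($p_{\min}$ in [1]) |
| $\kappa$ | Largest size of a sampled set |
| $C,\ D$ | Expected curvature and diameter ($C_f^{\mathbb E\mathcal S}$ and $D_{\mathcal M}$ in [1]) |
| $\varrho_g,\ \varrho_l$ | Inexactness of the gradient and the oracle, maximized over blocks |
| $h_t$ | $\mathbb E f(x^t)-f(x^*)$ |

## II. Related Work

### A. Known Convergence Proofs for BCFW Algorithms

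*1) Elementary Sampling:* Jaggi [3] analyzed full FW updates through the duality gap and an induction. Nesterov [4] viewed the step as a minimization over a contracted copy of the feasible set. Richtárik and Tovmasyan [5, Th. 4] gave a short proof that compares the step with a contraction of $x^*$. Their argument is the closest to ours, but that theorem involves no sampling.

*2) Serial Sampling:* Lacoste-Julien *et al.* [6] bounded the expected progress of a uniformly chosen block by the duality gap and concluded by induction. Osokin *et al.* [7] extended this approach to sampling proportional to the block gaps.

*3) $\tau$-Nice Sampling:* Wang *et al.* [8] treated uniformly random sets of $\tau$ blocks. Zhang *et al.* [9] gave a particularly short analysis for exact oracles. It combines the descent lemma, a step-size lemma, and a telescoping sum. In that setting, their bound depends on $h_0$ more favorably than (1).

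*4) Arbitrary Sampling:* The expected curvature and the bound (1) are due to Lou and Cheung [1], [2]. Weighting by inverse inclusion probabilities goes back to Horvitz and Thompson [10] and is standard in coordinate descent with arbitrary sampling [11].

### B. Inexact and Private FW Algorithms

Freund and Grigas [12, Prop. 5.1] converted gradient errors into oracle errors. They also showed that such errors do not accumulate; see also [13]. Talwar *et al.* [14] obtained the utility of centralized private FW by balancing the optimization error against the noise. Section IV uses both the nonaccumulation and this balancing.

### C. Summary and Comparison of Related Work

*Discussion 1 (What Is Simpler):* The shortest route to (1) that we know from the works above has five steps.

1. Convert the gradient error into an error relative to the exact oracle.
2. Prove a descent lemma in terms of block duality gaps.
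3. Use the nonnegativity of each block gap to replace $p_i$ by $p$.
4. Bound the sum of the block gaps below by the primal error.
5. Solve a scalar recursion.

We replace the first four steps by one comparison with the point (5) below. That point, a blockwise inverse-probability version of the contraction in [4] and [5], is what this article adds. The closing induction is the classical one of [3] and [6]. The supplement containing the proofs of [1] was not consulted, so our remarks on those proofs rest on the outline in its main text.

## III. BCFW-AS

### A. Problem Formulation

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_d$ be a product of nonempty compact convex sets in Euclidean spaces. Let $f$ be convex and differentiable on $\mathcal M$, with a minimizer $x^*$.

Block $i$ carries a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)}^*$, and

$$
D=\max_{x,y\in\mathcal M}\sum_{i=1}^d\|x_{(i)}-y_{(i)}\|_{(i)} .
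$$

For sparse optimization, $D$ is the $\ell_1$ diameter and gradient errors are measured in the maximum norm, as in [1, Remark 2].

A sampling $\mathcal S$ is any distribution on subsets $\mathcal T\subseteq[d]$. It is assumed to be proper, that is, $p>0$.

### B. Expected Curvature

*Definition 1 ([1, Def. 3]):* The expected curvature $C$, assumed finite, is the least constant such that

$$
\mathbb E_{\mathcal T}f\big(x+\gamma(s-x)_{[\mathcal T]}\big)
\le f(x)+\gamma\,\mathbb E_{\mathcal T}\big\langle (s-x)_{[\mathcal T]},\nabla f(x)\big\rangle+\frac{\gamma^2C}{2} \tag{2}
$$

for all $x,s\in\mathcal M$ and $\gamma\in[0,1]$.

### C. Algorithm Description

**Algorithm 1 (BCFW-AS [1]).** Start from $x^0\in\mathcal M$. At iteration $t=0,1,\dots$:

1. Draw a fresh set $\mathcal T^t\sim\mathcal S$.
2. For each $i\in\mathcal T^t$, obtain an approximate partial gradient $\hat g^t_{(i)}$ and an oracle answer $\hat s^t_{(i)}\in\mathcal M_i$.
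3. Set $x^{t+1}=x^t+\gamma_t(\hat s^t-x^t)_{[\mathcal T^t]}$, where $\gamma_t=2/(pt+2)$.

As the blockwise notation of [1] indicates, a block's answer does not depend on which other blocks are drawn with it. It may be random and may depend on the past. The answers therefore form a vector $\hat s^t\in\mathcal M$, of which only the sampled blocks are computed, and $\mathcal T^t$ is independent of $(x^t,\hat s^t)$.

*Assumption 1 (Inexactness [1, Assumption 2]):* Every sampled block $i$ satisfies, for all $u\in\mathcal M_i$,

$$
\|\hat g^t_{(i)}-\nabla_{(i)}f(x^t)\|_{(i)}^*\le\frac{\varrho_g\gamma_tC}{2},
\qquad
\langle \hat s^t_{(i)}-u,\hat g^t_{(i)}\rangle\le\frac{\varrho_l\gamma_tC}{2}. \tag{3}
$$

### D. Convergence Analysis

*Theorem 1 (Convergence of Inexact BCFW-AS):* Let Assumption 1 hold and let $\varrho\ge D\varrho_g+\kappa\varrho_l$. Then, for every $t\ge0$,

$$
\mathbb E f(x^t)-f(x^*)\le\frac{2B}{pt+2},
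\qquad B=\max\Big\{h_0,\ \frac{(1+\varrho)C}{p}\Big\}. \tag{4}
$$

*Proof:* We show $h_t\le B\gamma_t$ by induction. The case $t=0$ holds because $\gamma_0=1$.

Condition on $x=x^t$ and $\hat s=\hat s^t$. Drop the index $t$, write $g=\nabla f(x)$, and define

$$
z_{(i)}=x_{(i)}+\frac{p}{p_i}\big(x^*_{(i)}-x_{(i)}\big). \tag{5}
$$

Then $z\in\mathcal M$ because $p\le p_i$, and $\mathbb E_{\mathcal T}(z-x)_{[\mathcal T]}=p(x^*-x)$. By (3) with $u=z_{(i)}$,

$$
\big\langle(\hat s-z)_{[\mathcal T]},g\big\rangle
=\sum_{i\in\mathcal T}\Big(\langle \hat s_{(i)}-z_{(i)},\hat g_{(i)}\rangle+\langle \hat s_{(i)}-z_{(i)},g_{(i)}-\hat g_{(i)}\rangle\Big)
\le(\kappa\varrho_l+D\varrho_g)\frac{\gamma C}{2}.
$$

Substituting $\hat s-x=(z-x)+(\hat s-z)$ in the linear term of (2) gives

$$
\mathbb E_{\mathcal T}f(x^{t+1})\le f(x)+p\gamma\langle x^*-x,g\rangle+\frac{(1+\varrho)C\gamma^2}{2}.
$$

By convexity, $\langle x^*-x,g\rangle\le f(x^*)-f(x)$. Taking full expectations and using $h_t\le B\gamma$, we get

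$$
h_{t+1}\le(1-p\gamma)h_t+\frac{pB\gamma^2}{2}
\le B\gamma\Big(1-\frac{p\gamma}{2}\Big)
\le\frac{B\gamma}{1+p\gamma/2}=B\gamma_{t+1}. \tag{6}
$$

This completes the induction. □

*Remark 1:* Choosing $\varrho=(D+\kappa)\varrho_g+\kappa\varrho_l$ and bounding the maximum in (4) by the sum gives (1), which is [1, Th. 2]. The case $\varrho_g=\varrho_l=0$ gives [1, Th. 1].

## IV. Utility of Private BCFW With Distributed Features

### A. Featurewise Distributed Sparse Regression

Let $f(x)=\|Ax-y\|_2^2/(2n)$. The columns $a_1,\dots,a_d$ of $A$ satisfy $\|a_i\|_2^2\le\nu$. For entries in $[-1,1]$, one may take $\nu=nnz(a)$, the column sparsity in [1].

User $k\in[K]$ holds the $\tau=d/K$ columns indexed by $\mathcal P_k$. For a radius $0<r\le\eta$, put

$$
\mathcal M=\{x:\|x_{(\mathcal P_k)}\|_1\le r\text{ for all }k\},\qquad D=2Kr.
$$

The update printed in [1] has $r=\eta$, in which case $\mathcal M$ contains the ball $\|x\|_1\le\eta$. The choice $r=\eta/K$ keeps the iterates inside that ball. Both cases are covered.

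Every block is updated in every round. Thus $p=1$, and $C$ is the constant $C_f^{\mathbb E(K,\tau)}$ of [1].

### B. Algorithm Description

Let $J$ be an $m\times n$ sketch matrix with largest singular value $\sigma$. Fix $\epsilon>0$, $0<\delta\le1/2$, $0<\theta\le1$, and the gradient bound $G$ used to calibrate the noise. With $L=\sqrt{\ln(1/\delta)+\epsilon}$, the constants of [1, Table IV] are

$$
C_g=\big(K\eta\theta\nu+K^{3/2}\sqrt\nu\,\sigma^2\big)L,
\qquad C_l=2G\eta\sqrt{32\ln(2/\delta)}.
$$

We abbreviate $R=(C_g+C_l)/(n\epsilon)$ and $\Lambda=\log_2(4d)$.

**Algorithm 2 ([1], with time indices aligned and the gradient normalized as in [1, (15)]).** Start from $x^0=0$ and $q^0=0$. For $t=0,\dots,T-1$, using fresh independent noise:

1. Compute $v_i^t=\langle Ja_i,q^t\rangle-\langle a_i,y\rangle/n+\ell_i^t$, where $\ell_i^t\sim\mathrm{Lap}(b)$.
2. User $k$ picks $i_k\in\mathcal P_k$ and $\zeta_k\in\{\pm1\}$ minimizing $\zeta_kv^t_{i_k}$. The user sends these together with $Ja_{i_k}+\xi_k$, where $\xi_k\sim\mathcal N(0,\beta^2I)$.
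3. With $\gamma_t=2/(t+2)$ and $\hat s^t=r\sum_k\zeta_ke_{i_k}$, the server sets

$$
x^{t+1}=(1-\gamma_t)x^t+\gamma_t\hat s^t,
\qquad
q^{t+1}=(1-\gamma_t)q^t+\gamma_t\frac rn\sum_k\zeta_k(Ja_{i_k}+\xi_k).
$$

The Laplace scale of [1] is $b=C_l\sqrt T/(n\epsilon)$. We allow any $\beta\le\sigma L\sqrt{8KT}/\epsilon$. This includes the value $\pi$ in [1, (17)]. It also includes $n\pi$, which corresponds to adding that noise to $Ja_i/n$.

### C. Analysis of Algorithm 2

We use three standard facts. See [15, Ch. 2] for the first two.

- For $u>0$, $\Pr(|\chi_m^2/m-1|>u)\le2e^{-m\min(u,u^2)/8}$.
- If $X_1,\dots,X_d$ are centered Gaussians of variance at most $s^2$, then $\mathbb E\max_i|X_i|\le s\sqrt{2\ln(2d)}$.
- If $\ell_1,\dots,\ell_d$ are independent $\mathrm{Lap}(b)$ variables, then $\mathbb E\max_i|\ell_i|=b\sum_{j=1}^d1/j\le b\Lambda$.

*1) Sketch Accuracy:* Since $C_g$ contains $\sigma$, the utility bound concerns the realized matrix $J$. We need only the property

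$$
|\langle Ja_i,Ja_j\rangle-\langle a_i,a_j\rangle|\le\theta\nu\Lambda\qquad\text{for all }i,j. \tag{7}
$$

The usual Johnson–Lindenstrauss argument shows that the sketch length $m=\Omega(\theta^{-2}\log(2T/\delta))$ of [1] suffices.

*Lemma 1:* If $J$ has independent $\mathcal N(0,1/m)$ entries and $m\ge8\theta^{-2}\ln(2/\delta)$, then (7) holds with probability at least $1-\delta/4$.

*Proof:* Put $u=\theta\Lambda$, so that $\min(u,u^2)\ge\theta^2\Lambda$. Up to sign, there are at most $d^2$ nonzero vectors $a_i\pm a_j$. The probability that $J$ changes any of their squared lengths by a relative amount exceeding $u$ is at most

$$
2d^2(\delta/2)^\Lambda\le d^2\delta\,4^{1-\Lambda}=\delta/4.
$$

Outside this event, polarization bounds the left side of (7) by $u(\|a_i\|_2^2+\|a_j\|_2^2)/2\le u\nu$. □

*2) Utility:* The expectation below is over the Laplace and Gaussian noise.

*Theorem 2 (Utility):* Fix $J$ satisfying (7), and let $T=\lfloor(C/R)^{2/3}\rfloor\ge1$. Then

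$$
\mathbb E f(x^T)-\min_{\mathcal M}f
\le\Big(2+D(1+4r+\sqrt\epsilon)\Lambda\Big)\frac{C^{1/3}(C_g+C_l)^{2/3}}{(n\epsilon)^{2/3}}. \tag{8}
$$

*Proof:* Put $w^t=q^t-JAx^t/n$ and $U=\Lambda R\sqrt T$. The gradient error is

$$
v_i^t-\nabla_if(x^t)=\tfrac1n\,a_i^\top(J^\top J-I)Ax^t+\langle Ja_i,w^t\rangle+\ell_i^t .
$$

We bound the expected maximum over $i$ of the absolute value of each term.

By (7) and $\|x^t\|_1\le Kr$, the first term is at most $Kr\theta\nu\Lambda/n\le\Lambda R\epsilon/L\le\sqrt\epsilon\,U$.

For the second term, note that $w^0=0$ and

$$
w^{t+1}=(1-\gamma_t)w^t+\gamma_t\frac rn\sum_k\zeta_k\xi_k .
$$

The signs are chosen before the $\xi_k$ are drawn, so the sum is $\mathcal N(0,K\beta^2I)$ and independent of $w^t$. Since $(1-\gamma_t)^2+\gamma_t^2\le1$, each $w^t$ is a centered isotropic Gaussian with coordinate variance at most $Kr^2\beta^2/n^2$. Hence $\langle Ja_i,w^t\rangle$ has standard deviation at most $\sigma\sqrt{\nu K}\,r\beta/n\le\sqrt8\,rR\sqrt T$. The second term therefore contributes at most $4rU$.

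The third term contributes at most $b\Lambda\le U$.

Because $\hat s^t$ minimizes $\langle\cdot,v^t\rangle$ over $\mathcal M$, these estimates give

$$
\mathbb E\langle\hat s^t-x^*,\nabla f(x^t)\rangle
\le D\,\mathbb E\|v^t-\nabla f(x^t)\|_\infty
\le D(1+4r+\sqrt\epsilon)U=:\Delta .
$$

By (2) and convexity,

$$
h_{t+1}-\Delta\le(1-\gamma_t)(h_t-\Delta)+\gamma_t^2C/2 .
$$

At $t=0$, this gives $h_1-\Delta\le C/2\le C\gamma_1$. The chain (6), applied to $h_t-\Delta$ with $p=1$ and $B=C$, then yields $h_T\le2C/(T+2)+\Delta$. Finally, both $C/(T+2)$ and $R\sqrt T$ are at most $C^{1/3}R^{2/3}$. □

*Remark 2:* Since $K\tau=d$, we have $\Lambda=O(\log(2G\eta K\tau n))$ whenever $G\eta n\ge1$. Thus (8) is the bound of [1, Th. 4], with a hidden factor that depends only on $D$, $\eta$, and an upper bound on $\epsilon$. Example 3 in the Appendix shows that this factor cannot be an absolute constant. Note also that $C_g$ contains $\sigma^2$, which may grow with $n$ and must be counted when (8) is read as a rate in $n$.

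*Remark 3:* When $\nu$ is a constant, as assumed in [1], Lemma 1 can be omitted. For every $J$ with $\sigma\ge1$, the first error term is at most $Kr\nu\sigma^2/n\le r\sqrt{\nu\epsilon}\,U$. Hence (8) holds without (7), with $r\sqrt{\nu\epsilon}$ in place of $\sqrt\epsilon$.

## V. Conclusion

The convergence of inexact BCFW-AS follows from testing the oracle at the single point (5). This point cancels the unequal sampling probabilities, after which the argument is no longer than that for ordinary FW. The utility bound of the private algorithm follows from the same induction, once the expected gradient error has been estimated.

## Appendix: Necessity of the Conventions

The proofs above do not use these examples. They show that the statements of [1] fail under broader readings.

*Example 1 (Answers Must Not Depend on the Sampled Set):* Use $\tau$-nice sampling with $d=10^{10}$ and $\tau=10^6$, so that $p=10^{-4}$. Take orthonormal basis vectors $e_V$ indexed by the $\tau$-subsets $V\subseteq[d]$, and let

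$$
\mathcal M_i=\operatorname{conv}\big(\{0\}\cup\{e_V:i\in V\}\big),
\qquad f(x)=\tfrac12\Big\|\sum_ix_{(i)}\Big\|_4^2 .
$$

For $s\in\mathcal M$, put $Y_s=\sum_{i\in\mathcal T}s_{(i)}$. The vector $\sum_is_{(i)}$ has maximum norm at most $\tau$ and $\ell_1$ norm at most $d$. Hence $\|\mathbb EY_s\|_4^2\le p^2\sqrt{\tau^3d}=\tau$. The variance formula for sampling without replacement gives $\mathbb E\|Y_s-\mathbb EY_s\|_2^2\le\tau$. Therefore $\mathbb E\|Y_s\|_4^2\le4\tau$.

The second derivative of $\frac12\|\cdot\|_4^2$ in a direction $w$ is at most $3\|w\|_4^2$, so

$$
C\le3\sup_{x,s}\mathbb E\|Y_s-Y_x\|_4^2\le48\tau .
$$

Start at the optimum $x^0=0$, where the gradient vanishes. The set-dependent answers $\hat s_{(i)}=e_{\mathcal T}$ are then exact, and they give $f(x^1)=\tau^2/2$. However, the right side of (1) is at most $C/p\le0.48\tau^2$.

*Example 2 (The Diameter Cannot Be Euclidean):* Let $\mathcal M=[0,100]^{100}$ and $f(x)=\sum_ix_i+10^{-6}\|x\|_2^2/2$. Sample all coordinates, so that $C=1$.

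At the optimum $x^0=0$, the choices $\hat g=0$ and $\hat s=(100,\dots,100)$ satisfy (3) with $\varrho_g=2$ and $\varrho_l=0$. They give $f(x^1)>10^4$. With the Euclidean diameter $1000$ in place of $D$, the right side of (1) would be below $1468$.

*Example 3 (The Utility Factor Is Not Absolute):* Let $K=d=\nu=\theta=\epsilon=1$, $\delta=1/2$, $r=\eta=n$, $a_1=e_1$, $y=ne_1$, $G=2$, and $\beta=\pi$. Suppose that $\|Ja_1\|_2=O(1)$ and $\sigma^2=O(n)$, as is typical for a Gaussian sketch. Then $C=4n$, $R=\Theta(1)$, $T=\Theta(n^{2/3})$, $b=\Theta(n^{1/3})$, and $\beta=o(1)$.

Since $\mathbb E|v_1^t-\ell_1^t|=O(1)$, each sign is chosen with probability $1/2+O(1/b)$. Thus $\mathbb Ex^T=o(n)$, and Jensen's inequality gives $h_T\ge(1/2-o(1))n$. In contrast, $C^{1/3}R^{2/3}\log(2G\eta n)=O(n^{1/3}\log n)$.
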